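# What Time Reversibility Buys in Double Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Machine Learning needs nuisance estimates that converge faster than $T^{-1/4}$, and for black-box learners this requirement cannot be relaxed in general. We determine exactly how far it can be relaxed when the controls are the lagged state of a time-reversible Markov process. In the partially linear model, learning becomes unnecessary. A regression in mirror differences estimates the dynamic effect at rate $T^{-1/2}$, in any dimension, without mixing, and without observing the controls. For other smooth targets the threshold falls to $T^{-1/6}$. With nuisance error $r$ and a departure $\delta$ from reversibility, the minimax error is of order $T^{-1/2}+r\min(r,\delta)+r^3$, and the last term is absent exactly when the target is quadratic. The gain is real even in a correctly specified Gaussian VAR with $p\le T$ variables and roots near unity. The minimax error for an impulse response is $T^{-1/2}$ under reversibility and, up to logarithms, $T^{-1/2}+p/T$ without it.

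## 1. Introduction

Double/Debiased Machine Learning (DML; Chernozhukov et al., 2018) combines an orthogonal score with sample splitting, so that errors of size $r$ in the nuisance functions cause a bias of order $r^2$. Its leading example is the partially linear regression (PLR) of Robinson (1988). Written as a local projection at horizon $h\ge0$, the model is
$$y_{t+h}=\theta_0d_t+g_0(X_t)+\epsilon_t,\qquad E[\epsilon_t\mid X_t,d_t]=0,\tag{1.1}$$
$$d_t=m_0(X_t)+\xi_t,\qquad E[\xi_t\mid X_t]=0,\tag{1.2}$$
with outcome $y_t$, policy variable $d_t$ and controls $X_t$. Root-$T$ inference requires $r=o(T^{-1/4})$. That is hard to attain in a short, persistent sample with many controls.

Ciganovic, D'Amario and Tancioni (2026) bring time reversibility into this problem. Their Reverse Cross-Fitting uses it to train on time-reversed blocks, and they propose a tuning rule intended to reduce the remaining bias. Their theory keeps the $T^{-1/4}$ condition and assumes an invariance principle and a conditional stability condition. This leaves open how much information reversibility supplies.

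This paper answers that question when $X_t=S_{t-1}$ is the lagged state of a Markov process. Given $S_{t-1}$, the past and the future are independent. Under reversibility they also have the same law. Each observation therefore comes with a second independent draw *at exactly the same value of the controls*, obtained by reading the series backwards from $t-1$. Subtracting the two draws removes $g_0$ and $m_0$, which suggests
$$\hat\theta=\frac{\sum_{t=1}^T(d_t-d_{t-2})(y_{t+h}-y_{t-2-h})}{\sum_{t=1}^T(d_t-d_{t-2})^2}.\tag{1.3}$$

The analysis has three parts. First, we prove finite-sample bounds for (1.3) that involve neither the dimension nor the dependence of the state, and a central limit theorem for ergodic reversible chains. For general smooth targets, including the average effect of a binary policy, we construct a score that needs only $r=o(T^{-1/6})$.

Second, we show that nothing more can be gained. We find the minimax error as a function of the nuisance error and the degree of irreversibility. Near independence, we also show that the variance of the new score is the smallest possible when $T^{-1/4}\ll r\ll T^{-1/6}$.

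Third, we turn to Gaussian VARs. Without reversibility, no estimator of an impulse response is root-$T$ consistent uniformly over persistence once $p$ exceeds $\sqrt T$ by a power of $\log T$. With it, uniform inference is possible for every $p$.

The work is related to three literatures.

- **DML with dependent data.** Semenova et al. (2023), Ballinari and Wehrli (2024), Gonçalves et al. (2026) and Yu et al. (2026) rely on weak dependence and first-order orthogonal scores.
- **Limits of black-box estimation.** For independent data, Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that the $r^2$ bias is unavoidable when only the learner's accuracy is known. We adopt their formulation. Known improvements use approximating bases (Robins et al., 2008), non-Gaussian policy noise (Mackey et al., 2018), the learner's function class (Gu et al., 2026), or repeated observations in panels (Bonhomme et al., 2024). The last is closest in spirit, but here the replicate is found inside a single time series.
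- **Persistent regressors.** Montiel Olea and Plagborg-Møller (2021) prove uniform validity of local projections in fixed dimension. Mikusheva and Sølvsten (2023) show that least squares can have bias of order $p/T$, and correct it under finite-order feedback. Our lower bound applies to every estimator.

Two earlier ideas anticipate (1.3). Besag and Clifford (1989) obtain exchangeable draws by running a Markov chain backwards and forwards. Han, Phillips and Sul (2014) remove fixed effects by subtracting a backward autoregression from a forward one.

Section 2 develops the estimators, Section 3 proves their optimality, and Section 4 treats VARs. Section 5 concludes. All proofs are in Appendix A.

## 2. Inference with mirror scores

### 2.1. The mechanics of time reversal

Let $(S_t)$ be a Markov chain, let $d_t$ and $y_t$ be functions of $S_t$, and put $X_t=S_{t-1}$. The sample covers the dates $-h-1,\dots,T+h$. For a function $w$ with values in $\mathbb R^q$, define an observation and its *mirror image* by
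$$W_t=w(S_t,\dots,S_{t+h}),\qquad \check W_t=w(S_{t-2},\dots,S_{t-2-h}).$$
The forward and backward regressions are
$$\eta_0(x)=E[W_t\mid X_t=x],\qquad\check\eta_0(x)=E[\check W_t\mid X_t=x].$$
The Markov property makes $W_t$ and $\check W_t$ independent given $X_t$. Reversibility gives them the same conditional law, so that $\check\eta_0=\eta_0$.

We consider targets of the form
$$\theta_0=E[F(\eta_0(X_t))].\tag{2.1}$$
With $W_t=(d_ty_{t+h},d_t,y_{t+h})$ and $F(\eta)=\eta_1-\eta_2\eta_3$, this is the expected conditional covariance. The PLR coefficient is a ratio of two such quadratic targets.

For a binary policy, take $W_t=(d_t,\,d_ty_{t+h},\,(1-d_t)y_{t+h})$ and $F(\eta)=\eta_2/\eta_1-\eta_3/(1-\eta_1)$. This gives the nonparametric impulse response studied by Ballinari and Wehrli (2024).

### 2.2. The mirror estimators

For a candidate nuisance function $\eta$, evaluated at $X_t$, the *mirror score* is
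$$\psi_t(\eta)=F(\eta)+\nabla F(\eta)'(W_t-\eta)+\tfrac12(W_t-\eta)'\nabla^2F(\eta)(\check W_t-\eta).\tag{2.2}$$
The first two terms form the usual DML score. The third estimates its regularization bias and removes it, whatever tuning rule produced $\eta$.

When $F$ is quadratic, averaging (2.2) with the same expression after interchanging $W_t$ and $\check W_t$ eliminates $\eta$. For the conditional covariance the result is $\tilde d_t\tilde y_t/2$, where
$$\tilde d_t=d_t-d_{t-2},\qquad\tilde y_t=y_{t+h}-y_{t-2-h}.$$
This leads to the *mirror regression* (1.3).

Split $\{1,\dots,T\}$ into a fixed number $K\ge2$ of adjacent blocks $I_k$ whose lengths differ by at most one. For the mirror regression, $\hat\theta_k$ is (1.3) computed on $I_k$. For a general target,
$$\hat\theta_k=\frac1{|I_k|}\sum_{t\in I_k}\psi_t(\hat\eta^{(k)}),\tag{2.3}$$
where $\hat\eta^{(k)}$ is trained on observations $(X_t,W_t,\check W_t)$ with $t\notin I_k$. The auxiliary blocks of Reverse Cross-Fitting are one admissible choice.

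Let $\bar\theta$ and $\hat s$ be the mean and sample standard deviation of the $\hat\theta_k$. Following Ibragimov and Müller (2010), we use the interval
$$\bar\theta\pm t_{K-1,1-\alpha/2}\,\hat s/\sqrt K.\tag{2.4}$$

### 2.3. Assumptions for valid inference

**Assumption 2.1 (Markov state).** $(S_t)_{t\in\mathbb Z}$ is a strictly stationary Markov chain on a standard Borel space.

**Assumption 2.2 (Reversibility).** $(S_0,S_1)$ and $(S_1,S_0)$ have the same law.

The state may be infinite-dimensional. Examples include sampled gradient diffusions and factor models whose factors and idiosyncratic terms are independent Gaussian AR(1) processes. Infinite sums of such components, which can have long memory, are also covered.

**Remark 2.1 (Scope).** Assumption 2.2 is a substantive restriction on the whole state. Stationary scalar Gaussian processes are reversible, but Gaussian vector processes are reversible only when their autocovariance matrices are symmetric (see Chan, Ho and Tong, 2006). A Gaussian VAR(1) with coefficient $\Phi$ and innovation variance $\Sigma$ satisfies the assumption exactly when $\Phi\Sigma$ is symmetric. A state formed by stacking several lags generally does not. Section 3 quantifies the effect of violations.

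The next two assumptions are needed only for general targets. Norms $\|\cdot\|_j$ refer to the stationary law.

**Assumption 2.3 (Smooth target).** $W_t$ is bounded. The function $\eta_0$ and its estimates take values in a compact convex set $\mathcal H$ with nonempty interior. The function $F$ is three times continuously differentiable near $\mathcal H$.

**Assumption 2.4 (Sixth-root accuracy).** The $\beta$-mixing coefficients of the chain tend to zero, at any rate. Moreover, $\operatorname{Var}\sum_{t\le T}F(\eta_0(X_t))=O(T)$, and $\|\hat\eta^{(k)}-\eta_0\|_3=o_p(T^{-1/6})$ for each $k$.

Bounded errors satisfy $\|\cdot\|_3^3\le C\|\cdot\|_2^2$. The usual $L_2$ rate $o_p(T^{-1/4})$ therefore implies the rate in Assumption 2.4.

### 2.4. Finite-sample and asymptotic properties

The constants $c,C$ may depend on $h$, $K$ and the objects in Assumption 2.3. They never depend on the dimension or persistence of the chain.

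A mirror score involves both the past and the future, so it is not a martingale difference. The first lemma handles this with a forward–backward decomposition in the style of Lyons and Zheng (1988).

**Lemma 2.1 (Concentration without mixing).** *Under Assumption 2.1, let $f_t=f(S_{t-2-h},\dots,S_{t+h})$ satisfy $E[f_t\mid X_t]=0$. Then*
$$E\Big(\sum_{t=1}^Tf_t\Big)^2\le2(h+1)T\,Ef_1^2.$$
*If $|f|\le b$, then $P(|\sum_tf_t|>x)\le2\exp\{-x^2/(8b^2(h+1)T)\}$.*

**Lemma 2.2 (Third-order remainder).** *Under Assumptions 2.1 and 2.3, let $\eta$ be nonrandom and $\Delta=\eta_0-\eta$. With all functions evaluated at $X_t$,*
$$\big|E[\psi_t(\eta)\mid X_t]-F(\eta_0)\big|\le C\big(|\Delta|^3+|\Delta|\,|\eta_0-\check\eta_0|\big).$$

For the mirror regression, let $\chi_t=y_{t+h}-E[y_{t+h}\mid X_t]$ and define
$$\theta_T=\frac{\sum_t\operatorname{Cov}(d_t,y_{t+h}\mid X_t)}{\sum_t\operatorname{Var}(d_t\mid X_t)}.$$
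Under (1.1)–(1.2), $\theta_T=\theta_0$. Otherwise it is the variance-weighted effect along the realized path.

**Theorem 2.1 (Inference without learning).** *Let Assumptions 2.1 and 2.2 hold, with $\operatorname{Var}(d_t\mid X_t)>0$ almost surely.*

*(i) If $\operatorname{Var}(d_t\mid X_t)\ge v_0>0$ and $E\xi_t^4,E\chi_t^4\le M$, then for all $T$ and $x>0$,*
$$P\Big(|\hat\theta-\theta_T|>x(1+|\theta_T|)\sqrt{\tfrac{h+1}T}\Big)\le\frac{32M}{v_0^2}\Big(\frac2{x^2}+\frac{h+1}T\Big).$$

*(ii) If $d_t,y_t\in[0,1]$, then for every $T$ the following set contains $\theta_T$ with probability at least $1-\alpha$:*
$$\Big\{\theta:\ |\hat\theta-\theta|\sum_t\tilde d_t^2\le(1+|\theta|)\sqrt{32(h+1)T\log(4/\alpha)}\Big\}.$$

*(iii) Suppose the chain is ergodic, (1.1)–(1.2) hold, and $\xi_t,\chi_t$ have finite fourth moments. Then $\sqrt T(\hat\theta-\theta_0)$ and $\sqrt T(\bar\theta-\theta_0)$ converge in law to $N(0,V)$ for some finite $V$. If $V>0$, the coverage of (2.4) tends to $1-\alpha$.*

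Only $d_t$ and $y_t$ enter these procedures, so the state need not be observed. Parts (i) and (ii) do not require ergodicity.

**Theorem 2.2 (The sixth-root rate suffices).** *Under Assumptions 2.1–2.4, the average $\bar\theta$ of the estimators (2.3) satisfies $\sqrt T(\bar\theta-\theta_0)\Rightarrow N(0,V)$, where $V$ is the finite long-run variance of $\psi_t(\eta_0)$. If $V>0$, the coverage of (2.4) tends to $1-\alpha$.*

## 3. Optimality of the mirror score

For a model $\mathcal P$, define the minimax error
$$e_T(\mathcal P)=\inf\Big\{x:\ \text{some estimator }\tilde\theta\text{ has }\sup_{\mathcal P}P(|\tilde\theta-\theta_0|>x)\le\tfrac14\Big\}.$$

The lower bounds already hold in a small state space and at horizon zero. Let $S_t=(Z_t,U_t)\in\mathcal Z\times[0,1]$ with $\mathcal Z$ finite. Let $W_t=w(Z_t)$, and let $\mathcal H$ lie in the convex hull of $w(\mathcal Z)$. Both examples in Section 2.1 have this form when the policy and the outcome are binary.

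The econometrician observes the full state and receives a nonrandom pilot function $\eta$, which represents the output of a black-box learner. Let $\mathcal P(r,\delta)$ consist of the pairs of a stationary chain and a pilot such that
$$\|\eta-\eta_0\|_3\le r,\qquad\|\eta_0-\check\eta_0\|_2\le\delta,$$
and the maximal correlation between $S_0$ and $S_1$ is at most $1/2$.

**Theorem 3.1 (Minimax value of reversibility).** *Let Assumption 2.3 hold with $F$ not affine on $\mathcal H$. Uniformly in $T^{-1/2}\le r\le1$ and $\delta\ge0$,*
$$e_T(\mathcal P(r,\delta))\asymp T^{-1/2}+r\min(r,\delta)+r^3\,\mathbf 1\{F\text{ is not quadratic on }\mathcal H\}.$$
*For $\delta=0$, the same rate holds on the subclass of reversible chains.*

When $\delta\ge r$, the rate is the familiar $T^{-1/2}+r^2$, and ordinary DML is optimal. When $\delta<r$, the mirror score is optimal. Under reversibility, learning can be dispensed with if and only if $F$ is quadratic. For every other $F$, the exponent $1/6$ cannot be lowered. Exact reversibility is not needed: at $r=T^{-1/6}$, an asymmetry of order $T^{-1/3}$ leaves the rate unchanged.

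The correction in (2.2) adds variance. The next result shows that this cost is unavoidable. Fix a law $\mu$ with full support on $\mathcal Z$, under which $w$ has mean $\bar\eta\in\operatorname{int}\mathcal H$ and variance $C_w$. Put
$$\nu=\mu\otimes\mathrm{Leb},\qquad g=\nabla F(\bar\eta),\qquad H=\nabla^2F(\bar\eta).$$
Let $\mathcal N(r)$ be the set of reversible chains for which the density of $(S_0,S_1)$ with respect to $\nu\otimes\nu$ lies in $[1-r,1+r]$.

**Theorem 3.2 (Efficiency between the two thresholds).** *Under Assumption 2.3, if $T^{1/4}r\to\infty$ and $T^{1/6}r\to0$, then*
$$T\inf_{\tilde\theta}\sup_{\mathcal N(r)}E(\tilde\theta-\theta_0)^2\ \longrightarrow\ V_*=g'C_wg+\tfrac14\operatorname{tr}\{(HC_w)^2\}.$$
*The estimator $T^{-1}\sum_t\psi_t(\bar\eta)$ attains this limit.*

The first term of $V_*$ is the oracle DML variance. The second is the price of learning more slowly than $T^{-1/4}$.

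**Remark 3.1 (Testing reversibility).** The proof of Theorem 3.1 constructs mixtures of irreversible chains that are arbitrarily close in total variation to mixtures of reversible ones. Particular implications of Assumption 2.2 can be tested, but no test has power against all departures uniformly. It should be treated as an identifying assumption.

## 4. Local projections in Gaussian VARs

The lower bounds of Section 3 use irregular nuisance functions. We now show that reversibility also changes the attainable rate in a correctly specified linear model. Consider the stationary VAR
$$Y_t=\Phi Y_{t-1}+u_t,\qquad u_t\sim N(0,\Sigma)\ \text{i.i.d.},\qquad\Sigma\succ0,\qquad Y_t\in\mathbb R^p.$$
Let $d_t$ and $y_t$ be its first two coordinates, and let $X_t=Y_{t-1}$. Then (1.1)–(1.2) hold, and $\theta_0$ is the recursive impulse response with the policy variable ordered first.

Let $\mathcal V(p,\tau)$ be the class of such VARs with
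$$\operatorname{Var}(Y_t)\preceq\tau\Sigma,\qquad\tfrac12\le\operatorname{Var}(d_t\mid X_t)\le1,\qquad\operatorname{Var}(y_{t+h}\mid X_t)\le h+1.$$
The last two conditions fix the scale. The first bounds persistence: for a scalar autoregression with root $\rho$, it reads $1/(1-\rho^2)\le\tau$. No sparsity is imposed. Let $\mathcal V^{\rm rev}(p,\tau)$ be the reversible subclass.

**Theorem 4.1 (Reversible and unrestricted VARs).** *Fix $h$. Let $p\ge2$ and $\tau\ge2$, and let $T$ be large.*

*(i) $e_T(\mathcal V^{\rm rev}(p,\tau))\asymp T^{-1/2}$, with constants free of $p$ and $\tau$. For the mirror regression, the coverage of (2.4) tends to $1-\alpha$ uniformly over reversible VARs of every dimension and persistence.*

*(ii) $e_T(\mathcal V(p,\tau))\le C\{T^{-1/2}+p\log(p\tau)/T\}$.*

*(iii) Let $p\le T$. If $p\tau\ge CT\log^6p$, then*
$$e_T(\mathcal V(p,\tau))\ge\frac{c\,p}{T\log^5p}.$$
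*For every $\varepsilon>0$ there are also $c_\varepsilon,C_\varepsilon>0$ such that $p\tau\ge C_\varepsilon T$ implies $e_T(\mathcal V(p,\tau))\ge c_\varepsilon p^{1-\varepsilon}/T$.*

With $\tau=T$, which admits roots local to unity, the unrestricted minimax error is $T^{-1/2}+p/T$ up to logarithms. Uniform root-$T$ inference therefore ends near $p=\sqrt T$, while under reversibility it extends to every $p$. When $p$ is a fixed fraction of $T$, however small, a sufficiently large *fixed* $\tau$ already rules out the root-$T$ rate.

The difficult VARs have a simple form. One group of variables consists of independent autoregressive fundamentals, and the other of noisy present values of future fundamentals. The sign of the impulse response depends on a long chain of loadings between the two groups, which the sample cannot trace.

## 5. Conclusions

Time reversibility of a Markov state supplies one replicate of each observation, and this is worth exactly one additional order of orthogonality. It removes nuisance estimation from the partially linear model and lowers the required rate to $T^{-1/6}$ for other smooth targets. In large persistent VARs it permits root-$T$ inference where no method can otherwise provide it.

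The results take the lagged state as the conditioning set. They do not cover high-dimensional contemporaneous controls. The constants in the VAR lower bound have not been optimized.

## Appendix A: Proofs of Results

Write $\mathcal F_t=\sigma(S_s:s\le t)$ and $\mathcal G_t=\sigma(S_s:s\ge t)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

The lower bounds on $e_T$ use Le Cam's argument in the following form.

**Testing principle.** Suppose that two priors give data laws within total variation $1/4$. Suppose the first puts mass at least $9/10$ on members of $\mathcal P$ with $\theta_0\ge\theta_*+x$, and the second puts mass at least $9/10$ on members with $\theta_0\le\theta_*-x$. Then $e_T(\mathcal P)\ge x$. Otherwise, comparing an estimator with $\theta_*$ would give a test whose error probabilities sum to at most $2(1/10+1/4)<3/4$.

### Proof of Lemma 2.1

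**Step 1 (Decomposition).** Put $f_t^-=E[f_t\mid\mathcal F_{t-1}]$ and $f_t^+=f_t-f_t^-$. The variable $f_t^+$ is $\mathcal F_{t+h}$-measurable and has mean zero given $\mathcal F_{t-1}$.

By the Markov property, $f_t^-$ is a function of $(S_{t-2-h},\dots,S_{t-1})$, and
$$E[f_t^-\mid\mathcal G_{t-1}]=E[f_t^-\mid S_{t-1}]=0.$$
Along each residue class modulo $h+1$, the $f_t^+$ are therefore martingale differences, and the $f_t^-$ are martingale differences in reversed time.

**Step 2 (Bounds).** The class sizes $n_j$ satisfy $\sum_j\sqrt{n_j}\le\sqrt{(h+1)T}$. Hence
$$\Big\|\sum_tf_t\Big\|_2\le\sqrt{(h+1)T}\,\big(\|f_1^+\|_2+\|f_1^-\|_2\big).$$
Since $\|f_1^+\|_2^2+\|f_1^-\|_2^2=\|f_1\|_2^2$, the variance bound follows.

If $|f|\le b$, each martingale difference has conditional range at most $2b$. By Hoeffding's lemma, each class sum is sub-Gaussian with scale $b\sqrt{n_j}$. Sub-Gaussian scales add, by Hölder's inequality, so the total has scale at most $2b\sqrt{(h+1)T}$. ∎

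### Proof of Lemma 2.2

Conditional independence of $W_t$ and $\check W_t$ gives
$$E[\psi_t(\eta)\mid X_t]=F(\eta)+\nabla F(\eta)'\Delta+\tfrac12\Delta'\nabla^2F(\eta)\Delta+\tfrac12\Delta'\nabla^2F(\eta)(\check\eta_0-\eta_0).$$
By Taylor's theorem, the first three terms differ from $F(\eta_0)$ by at most $C|\Delta|^3$. ∎

### A limit theorem for block sums

**Lemma A.1.** *Let the chain be stationary, reversible and ergodic. Let $f_t=f(S_{t-2-h},\dots,S_{t+h})$ be square integrable with mean zero, and suppose $\operatorname{Var}\sum_{t\le T}E[f_t\mid X_t]=O(T)$. Then the $K$ variables $|I_k|^{-1/2}\sum_{t\in I_k}f_t$ converge jointly to independent centered normals. Their common variance is the finite long-run variance of $f_t$.*

*Proof.* Lemma 2.1, applied to $f_t-E[f_t\mid X_t]$, gives $\operatorname{Var}\sum f_t=O(T)$. Define $\phi(S_{t-2-h})=E[f_t\mid\mathcal F_{t-2-h}]$. Then
$$f_t-\phi(S_{t-2-h})=\sum_{j=-1-h}^h\big(E[f_t\mid\mathcal F_{t+j}]-E[f_t\mid\mathcal F_{t+j-1}]\big).$$
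Summing over $t$ and collecting terms with the same $t+j$ gives a martingale with stationary increments, plus boundary terms bounded in $L_2$. Consequently $\operatorname{Var}\sum_{t\le T}\phi(S_t)=O(T)$.

Kipnis and Varadhan (1986, Theorem 1.3) prove that, for a stationary reversible ergodic chain, a centered $\phi\in L_2$ with this variance property has partial sums equal to a martingale with stationary square-integrable increments plus a remainder of $L_2$ norm $o(\sqrt T)$. The same representation thus holds for $\sum f_t$. The invariance principle for stationary ergodic martingale differences completes the proof. ∎

### Proof of Theorem 2.1

**Step 1 (Centering).** Given $X_t$, the pairs $(d_t,y_{t+h})$ and $(d_{t-2},y_{t-2-h})$ are independent and identically distributed. Hence $\tilde d_t=\xi_t-\check\xi_t$ and $\tilde y_t=\chi_t-\check\chi_t$, where the checked variables are the mirror residuals. Moreover,
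$$E[\tilde d_t\tilde y_t\mid X_t]=2\operatorname{Cov}(d_t,y_{t+h}\mid X_t),\qquad E[\tilde d_t^2\mid X_t]=2\operatorname{Var}(d_t\mid X_t).$$
Let $N_1$ and $N_2$ be the sums of $\tilde d_t\tilde y_t$ and $\tilde d_t^2$ after subtracting these conditional means. Then
$$(\hat\theta-\theta_T)\sum_t\tilde d_t^2=N_1-\theta_TN_2.\tag{A.1}$$

**Step 2 (Parts (i) and (ii)).** In (i), Minkowski's and Hölder's inequalities bound $E(\tilde d_t\tilde y_t)^2$ and $E\tilde d_t^4$ by $16M$. Lemma 2.1 gives $EN_i^2\le32M(h+1)T$. Apply Chebyshev's inequality to the events
$$|N_2|>v_0T,\qquad|N_i|>xv_0\sqrt{(h+1)T}\quad(i=1,2).$$
Outside these events $\sum\tilde d_t^2\ge v_0T$, and (A.1) yields (i).

In (ii), the summands of $N_1$ and $N_2$ are bounded by 2. Apply the exponential bound of Lemma 2.1 to each sum, and use (A.1).

**Step 3 (Part (iii)).** Under the PLR model, $f_t=\tilde d_t(\tilde y_t-\theta_0\tilde d_t)$ has mean zero given $X_t$, so Lemma A.1 applies. By ergodicity, each block average of $\tilde d_t^2$ converges to $2E\xi_t^2>0$. Thus the variables $\sqrt{T/K}(\hat\theta_k-\theta_0)$ are asymptotically independent $N(0,V)$, and $\hat\theta-\bar\theta=o_p(T^{-1/2})$. The continuous mapping theorem gives the Student limit behind (2.4). ∎

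### Proof of Theorem 2.2

**Step 1 (A fixed nuisance function).** Let $D_t(\eta)=\psi_t(\eta)-\psi_t(\eta_0)$. Assumption 2.3 gives $|D_t(\eta)|\le C|\Delta(X_t)|$. Lemma 2.2, with $\check\eta_0=\eta_0$, gives $|E[D_t(\eta)\mid X_t]|\le C|\Delta(X_t)|^3$. For any interval $I$ of length at most $T$, Lemma 2.1 now yields
$$E\Big|\sum_{t\in I}D_t(\eta)\Big|\le C\big(\sqrt T\|\Delta\|_2+T\|\Delta\|_3^3\big).\tag{A.2}$$

**Step 2 (An estimated nuisance function).** For the proof only, remove $\lceil T^{1/4}\rceil$ dates from each end of $I_k$. The scores are bounded, so their sum changes by $o(\sqrt T)$.

The states entering the remaining scores are separated from the training states by a gap $b_T\to\infty$ on each side. The joint law of the left, middle and right groups is within $2\beta(b_T)$ in total variation of the product of their laws. The law of the two outer groups is within $\beta(b_T)$ of its own product. At a cost of $3\beta(b_T)\to0$, we may therefore treat $\hat\eta^{(k)}$ as independent of the middle group.

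Conditioning on $\hat\eta^{(k)}$ and using (A.2) gives $\sum_{t\in I_k}D_t(\hat\eta^{(k)})=o_p(\sqrt T)$.

**Step 3 (Limit law).** Apply Lemma A.1 to $\psi_t(\eta_0)-\theta_0$, whose conditional mean given $X_t$ is $F(\eta_0(X_t))-\theta_0$. ∎

### Proof of Theorem 3.1

**Step 1 (Upper bound).** Lemma 2.1 controls $\psi_t(\eta)-E[\psi_t(\eta)\mid X_t]$. The conditional means are bounded and have autocorrelations at most $2^{-|j|}$ in absolute value. The average score therefore has variance $O(1/T)$. By Lemma 2.2, its bias is $O(r\delta+r^3)$, and the cubic term vanishes when $F$ is quadratic.

Dropping the last term of (2.2) gives the same order of variance and bias $O(r^2)$. Use the first estimator when $\delta\le r$ and the second otherwise.

**Step 2 (A family of chains).** Any $\bar\eta\in\operatorname{int}\mathcal H$ is the mean of $w$ under some $\mu$ with full support, and the variance $C_w$ is then nonsingular. Take the constant pilot $\bar\eta$, and put $\ell(z)=C_w^{-1}(w(z)-\bar\eta)$.

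For a function $\zeta:[0,1]\to\mathbb R^q$ with integral zero, define a transition density with respect to $\nu=\mu\otimes\mathrm{Leb}$ by
$$k\big((z,u),(z_+,u_+)\big)=1+a\,\zeta(u)'\ell(z_+)+b\,\ell(z)'\zeta(u_+).\tag{A.3}$$
When $a\zeta$ and $b\zeta$ are uniformly small, $|k-1|\le1/2$. The law $\nu$ is then stationary, and the maximal correlation is at most $1/2$. Direct integration gives
$$\eta_0=\bar\eta+a\zeta(u),\qquad\check\eta_0=\bar\eta+b\zeta(u).$$
The chain is reversible when $a=b$.

**Step 3 (What the data reveal).** Fix a finitely supported law on $\mathbb R^q$ with rational probabilities, mean zero and variance $\Omega$. Divide $[0,1]$ into $J$ equal cells, and assign values of $\zeta$ to them at random in exactly these proportions. The target $EF(\bar\eta+a\zeta)$ does not depend on the assignment.

Label the observations $1,\dots,n$, and write $\ell_t=\ell(z_t)$. For distinct $u_1,\dots,u_n$, the values $\zeta(u_t)$ converge in law to independent draws $\zeta_t$ as $J\to\infty$. By bounded convergence, the mixture density with respect to $\nu^{\otimes n}$ converges in $L_1$ to
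$$p_n=E\prod_{t=1}^{n-1}\big(1+a\,\zeta_t'\ell_{t+1}+b\,\ell_t'\zeta_{t+1}\big).$$
In the last factor, the term containing $\zeta_n$ averages to zero. The term containing $\zeta_{n-1}$ survives only when multiplied by $b\,\ell_{n-2}'\zeta_{n-1}$ from the preceding factor. Hence
$$p_n=p_{n-1}+ab\,\ell_{n-2}'\Omega\,\ell_n\,p_{n-2},\qquad p_1=p_2=1.\tag{A.4}$$
The limit depends on $(a,b)$ only through $ab$. Two pairs with the same product thus give data laws that are arbitrarily close for large $J$. Comparing $(a,b)$ with $(\sqrt{ab},\sqrt{ab})$ also proves Remark 3.1.

**Step 4 (Three comparisons).** Let $\zeta=\zeta_0v$, where $v$ is a unit vector and $\zeta_0$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. The target $G(a)=EF(\bar\eta+a\zeta_0v)$ satisfies
$$G'(0)=0,\qquad G''(0)=D^2F(\bar\eta)[v,v],\qquad G'''(0)=\tfrac32D^3F(\bar\eta)[v,v,v].$$
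In each comparison below, $c$ is a sufficiently small constant.

- If $F$ is not quadratic, choose $(\bar\eta,v)$ with $G'''(0)\ne0$. The reversible pairs $(a,b)=(cr,cr)$ and $(-cr,-cr)$ have the same product. Their targets differ by at least a constant times $r^3$.
- Since $F$ is not affine, we can choose $(\bar\eta,v)$ with $G''(0)\neq0$. Take $a=cr$ and $b=a-(c/2)\min(r,\delta)$, and compare $(a,b)$ with $(b,a)$. Both lie in $\mathcal P(r,\delta)$. Their targets differ by $|\int_b^aG'|\gtrsim r\min(r,\delta)$.
- Choose $(\bar\eta,v)$ with $\nabla F(\bar\eta)'v\ne0$, and compare independent observations with densities $1\pm cT^{-1/2}v'\ell$. These chains are reversible and lie in $\mathcal P(r,0)$. The Kullback–Leibler divergence between the samples is $O(c^2)$, and the targets differ by order $T^{-1/2}$.

The testing principle gives each of the three terms, and hence their sum up to a constant. ∎

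### Proof of Theorem 3.2

**Step 1 (Attainment).** On $\mathcal N(r)$ we have $|\eta_0-\bar\eta|\le Cr$, so the bias is $O(r^3)=o(T^{-1/2})$. The score $\psi_t(\bar\eta)$ is a fixed bounded function of three consecutive states. Its autocovariances converge uniformly to their values under independent sampling from $\nu$. They are dominated by a geometric sequence, because the maximal correlation is $O(r)$. Under independent sampling, the centered score is a martingale difference with variance $V_*$.

**Step 2 (A least favorable family).** Assume $V_*>0$, fix $M$, and let $|s|\le M/\sqrt T$. Use (A.3) with $a=b=1$, replacing $\mu$ by
$$d\mu_s=\{1+s\,g'(w-\bar\eta)\}\,d\mu$$
and defining $\ell$ from $\mu_s$. Let $\zeta$ be $\Omega_s^{1/2}$ times a vector of independent signs, where
$$\Omega_s=c^2r^2I+\tfrac s2C_wHC_w.$$
Since $r^2\sqrt T\to\infty$, this matrix is positive definite for large $T$. For small $c$ the chains lie in $\mathcal N(r)$.

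The mean of $w$ under $\mu_s$ is $\bar\eta+sC_wg$. Taylor's theorem gives the target
$$\theta_s=F(\bar\eta)+\tfrac12c^2r^2\operatorname{tr}H+sV_*+o(T^{-1/2}).\tag{A.5}$$
Estimators may be truncated to the range of $F$, so the loss is bounded. Letting $J\to\infty$, it suffices to bound the Bayes risk in the limit experiment (A.4).

**Step 3 (Information).** In that experiment, $Z_t$ has conditional density $\rho_t$ with respect to $\mu_s$, where
$$\rho_t=p_t/p_{t-1}=1+\ell_{t-2}'\Omega_s\ell_t/\rho_{t-1}.$$
Induction on this recursion and on its derivative gives, uniformly in $t\ge3$, $s$ and the data,
$$\rho_t=1+O(r^2),\qquad\partial_s\rho_t=\tfrac12(W_{t-2}-\bar\eta)'H(W_t-\bar\eta)+o(1).$$
The conditional likelihood scores are therefore
$$g'(W_t-\bar\eta)+\tfrac12(W_{t-2}-\bar\eta)'H(W_t-\bar\eta)+o(1).$$
They are martingale differences, and the law of $(Z_{t-2},Z_t)$ tends uniformly to $\mu\otimes\mu$. The Fisher information is thus $T(V_*+o(1))$.

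The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $s$ below by the reciprocal of the expected Fisher information plus the prior's information. The squared-cosine prior on $|s|\le M/\sqrt T$ has information $\pi^2T/M^2$. By (A.5), the normalized minimax risk has lower limit at least $V_*^2/(V_*+\pi^2/M^2)$. Let $M\to\infty$. ∎

### Proof of Theorem 4.1(i)

**Step 1 (Rate).** The class has $|\theta_0|\le\sqrt{2(h+1)}$, so Theorem 2.1(i) gives the upper bound.

For the lower bound, let $d_t$ be an AR(1) with root $1/2$ and unit innovation variance. Let $y_t=bd_t+e_t$ with independent $N(0,1/2)$ errors, and let the other coordinates be independent white noise. For $b=\pm cT^{-1/2}$, these VARs lie in $\mathcal V^{\rm rev}(p,2)$ and have $\theta_0=2^{-h}b$. Their divergence is $O(c^2)$, so the testing principle applies.

**Step 2 (Uniform covariance bounds).** Write $\Gamma=\operatorname{Var}(Y_t)$. Reversibility makes $\Gamma^{-1/2}\Phi\Gamma^{1/2}$ symmetric. Hence $Y_t$ is an invertible linear transformation of $z_t=Dz_{t-1}+e_t$, with $D$ diagonal and $e_t$ standard normal.

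The backward innovations $\check e_t=z_{t-2}-Dz_{t-1}$ also form an independent standard normal sequence. Moreover,
$$\operatorname{Cov}(\check e_{t+j},e_t)=\begin{cases}0,&j\le0,\\-D,&j=1,\\D^{j-2}(I-D^2),&j\ge2.\end{cases}$$
These matrices have norm at most $C/(1+|j|)$, whatever the roots.

Coverage is invariant to scale, so normalize $\xi_t$ and $\epsilon_t$ to unit variance. Put $a_t=\tilde d_t$ and $b_t=\tilde y_t-\theta_0\tilde d_t$. The residual $\xi_t$ is linear in $e_t$, and $\epsilon_t$ is linear in $e_t,\dots,e_{t+h}$. Their mirror images are the same functions of $\check e_t,\dots,\check e_{t-h}$.

All auto- and cross-covariances of $(a_t,b_t)$ are therefore $O(1/(1+|j|))$. With the convention $f(\omega)=\sum_j\gamma(j)e^{-ij\omega}$, the spectral densities satisfy $f_a\le4$ and $f_b\le4(h+1)$. By the Gaussian product formula, the autocovariances of $a_tb_t$ are $O((1+|j|)^{-2})$.

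**Step 3 (Uniform normality).** The long-run variance of $a_tb_t$ is
$$V_{ab}=\frac1{2\pi}\int_{-\pi}^{\pi}(f_af_b+f_{ab}^2)\,d\omega.$$
Both series are odd filters about the date $t-1$, and the spectral density of $Y_t$ is real. Hence $f_{ab}$ is real. Also $f_a=4\sin^2\omega\,f_d\ge\sin^2\omega$, while $f_b$ is bounded and has average 2. It follows that $c\le V_{ab}\le C$.

For fixed $x\in\mathbb R^K$, the sum $\sum_kx_k\sum_{t\in I_k}a_tb_t$ is a centered Gaussian quadratic form. Its eigenvalues are uniformly bounded, and its variance is $(T/K)|x|^2V_{ab}+O(\log T)$. Lyapunov's theorem gives joint normality and asymptotic independence of the block sums along every sequence of reversible VARs.

Lemma 2.1 gives $|I_k|^{-1}\sum_{I_k}a_t^2\to2$ in probability, uniformly. The Student limit is therefore uniform. ∎

### Proof of Theorem 4.1(ii)

Since $\theta_0$ is bounded, we may assume $p\log(p\tau)\le cT$. Let $X$ have rows $(\Sigma^{-1/2}Y_{t-1})'$, and let $\Pi$ project on its columns. The least squares error is
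$$\frac{\xi'\epsilon-\xi'\Pi\epsilon}{\xi'\xi-\xi'\Pi\xi}.$$

**Step 1 (Design).** By Markov's inequality, $\|X\|_F^2\le100Tp\tau$ with probability at least $0.99$. For a unit vector $v$, each coordinate of $Xv$ is normal with variance one given the past. Thus $E\exp(-\tfrac32|Xv|^2)\le2^{-T}$, and $P(|Xv|^2\le T/4)\le e^{-0.3T}$. A union bound over a net of mesh $1/(40\sqrt{p\tau})$ shows that also $X'X\succeq(T/16)I$, outside an additional event of vanishing probability.

**Step 2 (Projected errors).** We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable regressors, conditionally standard normal errors $e$ and fixed $\lambda>0$, it gives, with probability at least $1-\alpha$,
$$e'X(\lambda I+X'X)^{-1}X'e\le\log\det(I+X'X/\lambda)+2\log(1/\alpha).$$
Take $\lambda=T/16$. Apply this to $\xi$ and to each of the $h+1$ innovation sequences whose sum is $\epsilon$, after normalization. With Step 1, this gives $\xi'\Pi\xi+\epsilon'\Pi\epsilon\le Cp\log(p\tau)$ with probability at least $0.9$.

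Finally, $\xi'\xi\ge T/4$ with probability tending to one, and $E(\xi'\epsilon)^2\le CT$ by Lemma 2.1. The bound follows. ∎

### Proof of Theorem 4.1(iii)

We reduce the problem to estimating an entry of $(I+N'N)^{-1}$ from a noisy matrix. Related lower bounds for independent data are due to Verzelen and Gassiat (2018) and Kong and Valiant (2018). The decay estimate in Step 4 below is the conjugation argument of Combes and Thomas (1973). Put $\kappa=100$.

**Lemma A.2 (A hidden sign).** *There are absolute constants $C_0\ge1$, $m_0$ and $c>0$ with the following property. Let $m\ge m_0$, $32\le\lambda\le2\log m$ and $n\ge C_0\lambda^4m$. Observe*
$$O=\kappa\sqrt m\,N+(\text{i.i.d. standard normal noise}),\qquad N\in\mathbb R^{n\times(m+2)}.$$
*There are priors on $N$, indexed by $\sigma=\pm1$, whose laws for $O$ are within total variation $1/10$. Under prior $\sigma$, with probability at least $9/10$,*
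$$\|N\|^2\le6\lambda^2,\qquad\sigma\,[(I+N'N)^{-1}]_{12}\ge c\,m^{-4/\lambda}/\log m.$$

*Proof.* **Step 1 (The priors).** Set
$$k=\lceil2\log m\rceil,\qquad\gamma=\kappa^2\lambda^2m/n,\qquad\beta=\gamma\sqrt{n/m}.$$
Then $\gamma\le\beta\le\kappa^2C_0^{-1/2}$, which we make as small as needed. Let $L$ be the Laplacian of the path on $\{0,\dots,k+1\}$, and let $\Lambda=L(I-\gamma L)^{-1}$. Then $0\preceq L\preceq4I$ and $0\preceq\Lambda\preceq5I$.

For $x\in\mathbb R^{m\times k}$ with columns $x_j$, let $U$ be the $(m+2)\times(k+2)$ matrix with columns
$$e_1,\quad(0,0,x_1')'/\sqrt m,\quad\dots,\quad(0,0,x_k')'/\sqrt m,\quad\sigma e_2.$$
Its Gram matrix $Q=U'U=\operatorname{diag}(1,x'x/m,1)$ does not depend on $\sigma$. On $\mathcal C=\{\|x\|\le2\sqrt m\}$, define
$$\Theta=I-\gamma ULU',\qquad R(x)=-\log\det\{I-\gamma\Lambda(Q-I)\}-\gamma\operatorname{tr}\{\Lambda(Q-I)\}.$$
Since $0\le-\log(1-u)-u\le u^2$ for $|u|\le1/2$,
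$$0\le R(x)\le25\gamma^2\|Q-I\|_F^2.\tag{A.6}$$

Draw $x$ from the density proportional to
$$\mathbf 1_{\mathcal C}(x)\exp\{nR(x)/2-\|x\|_F^2/2\}.$$
Given $x$, draw the rows of $N$ independently from the centered normal law with variance $(\Theta^{-1}-I)/(\kappa^2m)$. Given $x$, the rows of $O$ are then independent centered normals with variance $\Theta^{-1}$. The factor $e^{nR/2}$ is chosen to make the posterior of $x$ a truncated Gaussian.

**Step 2 (The columns of $U$ are nearly orthonormal).** Let $\varphi$ be the standard Gaussian law, and let $q(x)=\sqrt m\|Q-I\|_F$. This function is 4-Lipschitz on $\mathcal C$, and $\int q^2d\varphi=k(k+1)$. For large $m$, the set $\mathcal C\cap\{q\le3k\}$ has $\varphi$-measure at least $1/2$. Gaussian isoperimetry gives
$$\varphi(\mathcal C\cap\{q>3k+u\})\le e^{-u^2/32},\qquad\text{so}\qquad\int_{\mathcal C}e^{q^2/128}d\varphi\le2e^{k^2}.$$
By (A.6), $0\le nR/2\le13\beta^2q^2\le q^2/256$. The prior probability that $\|Q-I\|_F>m^{-1/4}$ is therefore at most $4\exp(k^2-\sqrt m/256)$, which tends to zero.

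**Step 3 (The target).** Let $\bar U=UQ^{-1/2}$. It has orthonormal columns, and its first and last columns are $e_1$ and $\sigma e_2$.

The conditional mean of $N'N$ is $\lambda^2(\Theta^{-1}-I)/\gamma$, which has rank at most $k+2$. The fluctuation of $N'N$ around it is $O_p(\lambda^2k/\sqrt n)$. Together with Step 2, this gives, with probability tending to one,
$$\|N'N-\lambda^2\bar U\Lambda\bar U'\|\le C\lambda^2m^{-1/4}.$$
Hence $\|N\|^2\le6\lambda^2$. By the resolvent identity,
$$[(I+N'N)^{-1}]_{12}=\sigma[(I+\lambda^2\Lambda)^{-1}]_{0,k+1}+O(\lambda^2m^{-1/4}).\tag{A.7}$$

With $l^2=\lambda^2-\gamma$, we have
$$(I+\lambda^2\Lambda)^{-1}=(1+\gamma/l^2)(I+l^2L)^{-1}-(\gamma/l^2)I.$$
Let $(g_j)$ be column $0$ of $(I+l^2L)^{-1}$. Its entries sum to one. Solving the tridiagonal recursion gives $g_j\propto\cosh\{(k+\tfrac32-j)\omega\}$, where $2l^2(\cosh\omega-1)=1$, so that $\omega\le2/\lambda$. Therefore
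$$g_{k+1}\ge\frac{e^{-2(k+1)/\lambda}}{k+2}\ge\frac{c\,m^{-4/\lambda}}{\log m}.$$
Since $32\le\lambda\le2\log m$, this dominates the error in (A.7).

**Step 4 (The likelihood ratio).** The event $\mathcal E=\{\|O'O-nI\|\le C\sqrt{nm}\}$ has probability tending to one under both priors. This follows from the standard bound for Wishart matrices and $\|\Theta^{-1}-I\|\le C\sqrt{m/n}$.

On $(m+2)\times(k+2)$ matrices with the trace inner product, define the self-adjoint operator
$$\mathcal BU=\frac\gamma m(O'O-nI)UL-\beta^2UL\Lambda.$$
On $\mathcal E$ it has norm at most $C\beta$. We have the identities
$$\det\Theta=\det(I-\gamma L)\det\{I-\gamma\Lambda(Q-I)\},\qquad\Lambda-L=\gamma L\Lambda.$$
They show that the joint density of $(x,O)$ is, up to a constant free of $\sigma$,
$$\mathbf 1_{\mathcal C}(x)\exp\Big\{-\tfrac12\|O\|_F^2-\tfrac12\|x\|_F^2+\tfrac m2\langle U,\mathcal BU\rangle\Big\}.$$

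Write $U=x/\sqrt m+E_0+\sigma E_1$, where $E_0$ and $E_1$ contain the first and last columns and $x$ is padded with zeros. Let $\Pi$ project on the coordinates of $x$.

Without the indicator, the density is proportional in $x$ to a Gaussian law $\varphi_\sigma$. Its variance is $(I-\Pi\mathcal B\Pi)^{-1}\preceq(1+C\beta)I$, and its mean has Frobenius norm at most $C\beta\sqrt m$. A standard Gaussian $m\times k$ matrix has norm at most $1.1\sqrt m$ with probability tending to one. Anderson's inequality thus gives $\varphi_\sigma(\mathcal C)\to1$, uniformly on $\mathcal E$.

Completing the square, the marginal density of $O$ on $\mathcal E$ equals a factor free of $\sigma$ times $e^{\sigma J}\varphi_\sigma(\mathcal C)$, where
$$J=m\Big\langle E_1,\sum_{j\ge0}\mathcal B(\Pi\mathcal B)^jE_0\Big\rangle.$$

Let $\mathcal D$ multiply column $j$ by $e^j$. It commutes with $\Pi$. Conjugating $\mathcal B$ by $\mathcal D$ replaces $L$, including inside $\Lambda$, by a tridiagonal matrix of norm at most $2+e+e^{-1}$. Hence $\|\mathcal D\mathcal B\mathcal D^{-1}\|\le C\beta\le1/2$.

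Since $\mathcal DE_0=E_0$ and $\mathcal D^{-1}E_1=e^{-(k+1)}E_1$, we obtain $|J|\le me^{-(k+1)}\le1/m$. The likelihood ratio tends to one uniformly on $\mathcal E$, so the total variation distance tends to zero. All limits are uniform in the admissible $\lambda$ and $n$. ∎

We now prove the theorem.

**Step 1 (A VAR defined backwards).** Let $m\le T/2$, $\tau_0=T/m$ and $\rho=(1-1/\tau_0)^{1/2}$. With independent standard normal innovations, define the stationary process
$$A_t=\rho A_{t+1}+a_t,\qquad B_t=\rho B_{t+1}+\tau_0^{-1}NA_{t+1}+b_t.$$
Here $A_t\in\mathbb R^{m+2}$ and $B_t\in\mathbb R^n$. The process $Y_t=(A_t,B_t)$ is Gaussian and Markov, so it is also a VAR(1) in forward time.

The singular value decomposition of $N$ splits the system into independent scalar pairs and single autoregressions. For a pair with singular value $s$, the representation
$$B_t=\sum_{i\ge0}\rho^i(sA_{t+1+i}/\tau_0+b_{t+i})$$
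gives, for $j\ge0$,
$$\operatorname{Cov}(A_{t+j},B_t)=s(j\rho^{j-1}+\tau_0\rho^{j+1}),\qquad\operatorname{Var}(B_t)=\tau_0\{1+s^2(1+\rho^2)\}.$$
The residual $B_t-s\rho A_t$ is orthogonal to $A_t$. It has variance $\tau_0(1+s^2)$ and covariance $sj\rho^{j-1}$ with $A_{t+j}$. With $G=(I+N'N)^{-1}$, Gaussian conditioning therefore gives
$$\operatorname{Cov}(A_{t+h},A_t\mid Y_{t-1})=\rho^h\Big\{I-\frac{h+1}{\tau_0}(I-G)\Big\}.$$
It follows that
$$\theta_0=\frac{(h+1)\rho^h\,G_{12}}{\tau_0-1+G_{11}}.\tag{A.8}$$
Thus $\theta_0$ has the sign of $G_{12}$, and $|\theta_0|\ge2^{-h/2}|G_{12}|\,m/T$.

**Step 2 (Membership in the class).** Step 1 gives $\operatorname{Var}(d_t\mid Y_{t-1})\in[1/2,1]$. Also $\operatorname{Var}(y_{t+h}\mid Y_{t-1})\le\operatorname{Var}(y_{t+h}\mid y_{t-1})\le h+1$.

The condition $\operatorname{Var}(Y_t)\preceq\tau\Sigma$ says that the squared canonical correlations between $Y_t$ and $Y_{t-1}$ are at most $1-1/\tau$. This property is invariant under time reversal. The backward innovation variance is $I$, and $\|\operatorname{Var}(Y_t)\|\le2\tau_0(1+\|N\|^2)$. The VAR therefore lies in $\mathcal V(n+m+2,\tau)$ whenever $\|N\|^2\le6\lambda^2$ and $\tau\ge14\lambda^2T/m$.

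**Step 3 (Reduction to Lemma A.2).** Reveal the entire path of $A$, whose law does not depend on $N$. Let $t_*$ be the last sample date. The sample of $B$ is equivalent to the differences $B_t-\rho B_{t+1}$ for $t<t_*$, together with $B_{t_*}/\sqrt{\tau_0}$. These variables equal $Nz_t$ plus independent standard normal noise, where
$$z_t=A_{t+1}/\tau_0\quad(t<t_*),\qquad z_{t_*}=\tau_0^{-3/2}\sum_{i\ge0}\rho^iA_{t_*+1+i}.$$

The matrix $Z$ with rows $z_t'$ has independent Gaussian columns with a common variance $C_z$. Each coordinate of $A$ has spectral density at most $4\tau_0^2$, and there are at most $2T$ dates. Hence $\|C_z\|\le8$ and $\operatorname{tr}C_z\le2m+4$. The Chevet–Gordon inequality gives
$$E\|Z\|\le\sqrt{\operatorname{tr}C_z}+\sqrt{(m+2)\|C_z\|}\le10\sqrt m.$$
So $\|Z\|\le\kappa\sqrt m$ with probability at least $9/10$.

On that event, put $M=Z'/(\kappa\sqrt m)$. The data can be simulated from $O$ as $OM+\Xi(I-M'M)^{1/2}$, where $\Xi$ is an independent standard Gaussian matrix. Under the two priors of Lemma A.2, the laws of the VAR sample are therefore within total variation $1/5$.

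**Step 4 (Conclusion).** Let $32\le\lambda\le\log p$, with $p$ large. Take $m=\lfloor p/(3C_0\lambda^4)\rfloor$ and $n=p-m-2$. The conditions of Lemma A.2 hold, and $m\le T/2$. If $p\tau\ge C\lambda^6T$, the condition in Step 2 also holds. By (A.8) and the testing principle,
$$e_T(\mathcal V(p,\tau))\ge\frac{c\,p^{1-4/\lambda}}{\lambda^4\,T\log p}.$$
The choice $\lambda=\log p$ gives the first claim, and $\lambda=\max(32,8/\varepsilon)$ gives the second. For bounded $p$, both claims follow from part (i) after reducing the constants. ∎
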